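\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Critical points of smoothed sparse least squares are hard to compute in a window of smoothing parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Sun and Cheng apply their proximal linearized iteratively reweighted least squares (PL-IRLS) algorithm to least squares with a smoothed $\ell_\nu$ penalty. They obtain convergence of bounded sequences to a critical point, with no bound on the running time. We show that for $0<\nu<1$ no algorithm achieves a polynomial bound, unless every problem in the class CLS can be solved in polynomial time. Fix rational model parameters and an interval $[\sigma_1,\sigma_2]$ containing the singular values of the matrix. In an explicit window $\epsilon_2<\epsilon<\epsilon_1$ of smoothing parameters, computing a $\delta$-critical point, with $\delta$ given in binary, is CLS-complete, and computing a second-order one is PLS-complete. This holds even for observations with bounded entries and matrices within $2^{-n}$ of a multiple of the identity. The upper end of the window is exact, because the problem is convex for $\epsilon\geq\epsilon_1$. The lower end is correct up to a factor depending only on $\nu$, which can be taken close to one when $\sigma_1/\sigma_2$ is close to one. For smaller $\epsilon$ we solve both problems in time polynomial in the input length and the norm of the observations.
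\end{abstract}

\section{Introduction}
The subject of this paper is the smoothed sparse least squares problem
\begin{equation*}
(S_\epsilon)\qquad \Min\ F(x):=\frac{\lambda}{2}\|Ax-b\|^2+\sum_{i=1}^n\phi(x_i),\qquad \phi(t):=(t^2+\epsilon^2)^{\nu/2},
\end{equation*}
under the following conventions.

(A) The parameters $0<\nu<1$, $\lambda>0$, $\epsilon>0$ and $0\leq\sigma_1<\sigma_2$ are fixed rational numbers.

(B) The input consists of rational $A\in\RR^{m\times n}$, $b\in\RR^m$ and $\delta>0$, written in binary, where
\[
\sigma_1\|x\|\leq\|Ax\|\leq\sigma_2\|x\|\quad\text{for all }x\in\RR^n .
\]

A point $x$ is \emph{$\delta$-critical} for $F$ if $\|\nabla F(x)\|\leq\delta$. It is \emph{second-order $\delta$-critical} if also $\nabla^2F(x)\succeq-\delta I$. Such points exist because $F$ is coercive, and we ask how long it takes to find one. The answer involves the numbers
\begin{equation}\label{window}
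c_\nu:=2\nu\Big(\frac{1-\nu}{4-\nu}\Big)^{2-\nu/2},\qquad
\epsilon_j:=\Big(\frac{c_\nu}{\lambda\sigma_j^2}\Big)^{1/(2-\nu)}\quad(j=1,2),
\end{equation}
where $\epsilon_1=\infty$ if $\sigma_1=0$. Three familiar cases suggest that the task is easy.

\textbf{Example 1.} (No smoothing) For $\epsilon=0$ the penalty is $\|x\|_\nu^\nu$, and the origin is a strict local minimizer for all $A$ and $b$.

\textbf{Example 2.} (Heavy smoothing) For $\epsilon\geq\epsilon_1$ the function $F$ is convex; see Lemma \ref{penalty}. Starting with heavy smoothing and then reducing it is the idea of graduated nonconvexity \cite{BZ} and of $\epsilon$-continuation \cite{CY}.

\textbf{Example 3.} (Low accuracy) The PL-IRLS algorithm for $(S_\epsilon)$ \cite[Section 6.1]{ZSC} is
\[
x^{k+1}=x^k-\frac1{c_k}\big(\lambda A^T(Ax^k-b)+2Y^kx^k\big),\qquad
Y^k=\diag\Big(\frac\nu2\big((x_i^k)^2+\epsilon^2\big)^{\nu/2-1}\Big).
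\]
This is a gradient step on $F$. If $c_k$ equals a Lipschitz constant $L$ of $\nabla F$, a $\delta$-critical point appears within $2LF(x^0)/\delta^2$ iterations.

Iteratively reweighted methods for $(S_\epsilon)$ were analyzed in \cite{LW,LXY}. Zhang, Sun and Cheng \cite{ZSC} used the Kurdyka--{\L}ojasiewicz property to obtain finite length and convergence to a critical point for bounded PL-IRLS sequences. Two improvements of their theorem suggest themselves. One is a global bound that is polynomial in the size of the data and in $\log(1/\delta)$, perhaps for a better algorithm. The other is a second-order guarantee on the point found.

The known hardness results for sparse least squares do not exclude either improvement, since they concern global minimization. Strong NP-hardness was proved for constrained $\ell_\nu$ minimization in \cite{GJY}, for the penalized problem and a smoothed variant in \cite{CGWY}, and for general concave penalties in \cite{CGWWYY}. Approximate stationary points are usually offered as the tractable alternative, with bounds polynomial in $1/\delta$ \cite{GJY,LMDZ}.

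The complexity class suited to critical points is CLS \cite{DP}, which equals $\mathrm{PPAD}\cap\mathrm{PLS}$ \cite{FGHS1}. For general objectives described by circuits or programs, completeness results on first- and second-order points appear in \cite{FGHS1,HZ,KPK}. The closest works to ours treat explicit polynomials on a box. There, finding a Karush--Kuhn--Tucker (KKT) point is CLS-complete for degree five \cite{BR} and even for degree two \cite{FGHS2}. The latter theorem is our starting point. It does not apply directly to $(S_\epsilon)$, which has no constraints, a convex quadratic part, and one prescribed analytic function of each coordinate. We know of no earlier hardness result for the critical points of this model.

We prove three results under (A) and (B).
\begin{enumerate}
\item For $\epsilon_2<\epsilon<\epsilon_1$, finding a $\delta$-critical point is CLS-complete and finding a second-order one is PLS-complete. This holds even if $A$ is exponentially close to a multiple of the identity and $b$ has bounded entries (Theorem \ref{main}). Hardness thus begins exactly where the guarantee of convexity ends.
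\item The difficulty disappears again when the smoothing is reduced. For $\epsilon\leq\vartheta_\nu\epsilon_2$, with a constant $\vartheta_\nu>0$, both problems can be solved in time polynomial in the input length and $\|b\|$. Any factor below one can replace $\vartheta_\nu$ when $\sigma_1/\sigma_2$ is close enough to one (Theorem \ref{easy}).
\item If $\sigma_1=0$, $\epsilon>\epsilon_2$ and $b$ is unrestricted, it is CLS-hard even to come within distance one of a critical point (Corollary \ref{distance}).
\end{enumerate}
The instances of Theorem \ref{main} use an exponentially small $\delta$, and their critical points lie in an exponentially small ball. By Example 3, an inverse polynomial $\delta$ would not suffice for the first-order result. We leave open the values $\vartheta_\nu\epsilon_2<\epsilon\leq\epsilon_2$ that Theorem \ref{easy} does not cover.

Section 2 collects the complexity results we cite and the properties of $\phi$. Section 3 builds the hard instances, and Section 4 analyzes them. Section 5 treats smoothing parameters outside the window, as well as other penalties. Section 6 draws consequences for the iterates of an algorithm and for underdetermined systems.

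\section{Notations and Preliminaries}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\one$ for the vector of ones. Scalar functions act on vectors coordinatewise. The two notions of $\delta$-critical point are used for every smooth function. Saying that a conclusion holds \emph{with the same order} means that it holds for each notion.

\subsection{Basic concepts of total search problems}
PLS is the class of problems reducible to finding a local optimum when costs and neighbors are computable in polynomial time. PPAD is the class of problems reducible to finding an approximate Brouwer fixed point. Formal definitions are in \cite{FGHS1}. A reduction must turn \emph{every} solution of the constructed instance into a solution of the original one, in polynomial time.

\begin{definition}
Let $q$ be a quadratic polynomial and $\theta\geq0$. A point $z\in[-1,1]^d$ is a $\theta$-KKT point of $q$ if, for each $i$, either $|\partial_iq(z)|\leq\theta$, or $|z_i|=1$ and $z_i\partial_iq(z)\leq\theta$.
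\end{definition}

\begin{lemma}[Known complexity results]\label{known}\leavevmode
\begin{enumerate}
\item[(i)] \cite{FGHS1} $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$.
\item[(ii)] \cite{FGHS2} Finding a $0$-KKT point of a rational quadratic polynomial is CLS-complete.
\item[(iii)] \cite{SY} Let $q_0(z)=\sum_{i<j}W_{ij}z_iz_j$ with nonnegative integer weights. Finding a locally maximal cut, that is, $z\in\{-1,1\}^d$ with $z_i\partial_iq_0(z)\leq0$ for all $i$, is PLS-complete.
\item[(iv)] \cite{EY} Consider a family of self-maps $T$ of rational boxes that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding $x$ with $\|T(x)-x\|_\infty\leq\delta$ is in PPAD.
\end{enumerate}
\end{lemma}

Hardness in (ii) persists for $\theta$-KKT points with $\theta>0$ in binary. Indeed, given such a point, record the alternative that holds for each $i$ and the signs of the coordinates fixed at $\pm1$. Minimizing $\theta\geq0$ subject to these conditions is a linear program. Its value is either zero or at least $2^{-\mathrm{poly}}$, where the polynomial is in the length of $q$. For smaller $\theta$ the program therefore returns a $0$-KKT point.

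\subsection{The smoothed penalty}
Put
\[
\rho:=c_\nu\epsilon^{\nu-2},\qquad t_*:=\epsilon\sqrt{\frac3{1-\nu}},\qquad \kappa:=\frac{\phi''''(t_*)}6,\qquad \sigma_*:=\sqrt{\rho/\lambda}.
\]
These numbers and $\phi'(t_*)$ are fixed algebraic numbers, so they can be approximated in time polynomial in the number of digits. By \eqref{window}, the condition $\epsilon_2<\epsilon<\epsilon_1$ is equivalent to $\sigma_1<\sigma_*<\sigma_2$.

\begin{lemma}[Behavior at the point of least curvature]\label{penalty}
Every derivative of $\phi$ of positive order is bounded. The function $\phi''$ decreases strictly on $[0,t_*]$ from a positive value to $-\rho$, and then increases strictly to $0$. Moreover $\kappa>0$, and there are constants $\kappa_0,\kappa_1>0$ such that
\[
\psi(s):=\phi'(t_*+s)-\phi'(t_*)+\rho s
\]
satisfies, for all $s\in\RR$,
\begin{equation}\label{psi}
|\psi(s)-\kappa s^3|\leq\kappa_1s^4,\qquad |\psi'(s)-3\kappa s^2|\leq\kappa_1|s|^3,\qquad |\psi(s)|\geq\kappa_0\min\{|s|^3,|s|\}.
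\end{equation}
\end{lemma}
\begin{proof}
We have $\phi^{(j)}(t)=O(|t|^{\nu-j})$ at infinity, $\phi'(t)=\nu t(t^2+\epsilon^2)^{\nu/2-1}$, and
\begin{align}
\phi''(t)&=\nu\big(\epsilon^2-(1-\nu)t^2\big)(t^2+\epsilon^2)^{\nu/2-2},\nonumber\\
\phi'''(t)&=\nu(2-\nu)\,t\big((1-\nu)t^2-3\epsilon^2\big)(t^2+\epsilon^2)^{\nu/2-3},\nonumber\\
\phi''''(t)&=-\nu(2-\nu)\big((1-\nu)(3-\nu)t^4-6(3-\nu)\epsilon^2t^2+3\epsilon^4\big)(t^2+\epsilon^2)^{\nu/2-4}.\label{fourth}
\end{align}
The only positive zero of $\phi'''$ is $t_*$. It is simple, the sign changes there from negative to positive, and $\phi''(t_*)=-\rho$. This gives the claims on $\phi''$ and $\kappa$. Taylor's theorem gives the first two bounds in \eqref{psi}. The third holds because $\psi$ is nondecreasing, $\psi(s)\sim\kappa s^3$ at zero, and $\psi(s)=\rho s+O(1)$ at infinity.
\end{proof}

We fix an integer $L\geq\max\{\lambda\sigma_2^2+\sup|\phi''|,\ \sup|\phi'''|\}$. Then $\nabla F$ and $\nabla^2F$ are both $L$-Lipschitz.

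\section{The proposed construction}
Let $q$ be a rational quadratic polynomial on $\RR^d$ and let $\theta\in(0,1)$ be rational. After scaling, the absolute values of the coefficients of $q$ sum to at most $1/8$. We pass from $q$ to an instance of $(S_\epsilon)$ through two auxiliary problems. Repeated squaring and quadratic penalties are standard devices. The work lies in showing that here they create no unwanted critical point anywhere in the space, not even a saddle point.

\textbf{Step 1: removing the box.} Let $N\geq4$ be the least integer with $2^N\geq\max\{d,3N/\theta\}$. Put $\eta=64^{-N}$ and $K=\eta^{-2}=8^{4N}$. We use variables $w=(w_{ij})$, $1\leq i\leq d$, $0\leq j\leq N$, and write $z=(w_{10},\dots,w_{d0})$. Define
\begin{equation}\label{P}
P(w):=q(z)+\sum_{i=1}^d\Big(K\sum_{j=1}^Ne_{ij}^2+w_{iN}^4\Big),\qquad e_{ij}:=w_{ij}-w_{i,j-1}^2 .
\end{equation}
When all $e_{ij}$ vanish, the added term is $\sum_iz_i^{2^{N+2}}$, which imitates the indicator function of the box.

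\textbf{Step 2: separating the nonlinear terms.} The identity
\[
-2st^2=\tfrac13\big(s^3+s^3+(-s-t)^3+(-s+t)^3\big)
\]
allows us to write
\[
P(w)=\sum_{i,j}a_{ij}w_{ij}^4+\frac K3\sum_{l=1}^{4dN}\ell_l(w)^3+r(w),
\]
where $a_{ij}\in\{1,K\}$, the $\ell_l$ are linear forms, and $r$ has degree at most two. Let $0<\mu\leq K^{-2}$ be the fourth power of a rational number. With one new variable for each form, put
\begin{equation}\label{G}
G(w,u):=\sum_{i,j}a_{ij}w_{ij}^4+r(w)+\sum_l\Big(\frac K3u_l^3+\mu u_l^4+\frac{(u_l-\ell_l(w))^2}{2\mu^2}\Big).
\end{equation}
Let $y\in\RR^n$, $n=d(5N+1)$, have the coordinates $a_{ij}^{1/4}w_{ij}$ and $\mu^{1/4}(u_l+K/(12\mu))$. This rational change of variables removes the cubic terms. Up to an additive constant it gives $G=4\Phi$, where
\begin{equation}\label{Phi}
\Phi(y):=\frac14\sum_{i=1}^ny_i^4+\frac12y^TMy-p^Ty
\end{equation}
for a rational symmetric matrix $M$ and a rational vector $p$.

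\textbf{Step 3: embedding in $(S_\epsilon)$.} Let $h>0$ be a small rational number. Choose a rational symmetric $n\times n$ matrix $A$, and then a rational vector $b$, such that
\begin{equation}\label{Ab}
\Big\|A-\sigma_*\Big(I+\frac{\kappa h^2}{2\rho}M\Big)\Big\|\leq h^3,\qquad
\big\|\lambda A(b-t_*A\one)-\phi'(t_*)\one-\kappa h^3p\big\|\leq h^4 .
\end{equation}
Set $\delta=h^4$. The least squares term now cancels the linear and quadratic parts of the penalty at $t_*\one$, and what remains is close to a scaled copy of $\Phi$.

\section{Complexity analysis}
The proof of the main theorem has three parts.
\begin{enumerate}
\item For each step of the construction, we bound all approximate critical points independently of the small parameter of that step.
\item Within this bound, we compare gradients and Hessians with those of the preceding function.
\item We show that the problems belong to CLS and PLS, respectively.
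\end{enumerate}
In Lemmas \ref{step2} and \ref{step3}, $C$ denotes a positive integer that may change from line to line. It can be computed in polynomial time from the input of the step, which is $P$ or $\Phi$, and it does not depend on the small parameter of that step, which is $\mu$ or $h$.

\subsection{Critical points of the auxiliary functions}
\begin{lemma}[From $P$ to $q$]\label{step1}
From a rational $\eta$-critical point $w$ of $P$ one can compute a $2\theta$-KKT point $\bar z$ of $q$ in polynomial time. If $w$ is second-order $\eta$-critical and $\partial_{ii}^2q<-\theta$ for all $i$, then $\bar z\in\{-1,1\}^d$.
\end{lemma}
\begin{proof}
\emph{A bound on $w$.} Put $T=\max\{1,\|w\|_\infty\}$. Differentiation of \eqref{P} gives
\[
\sum_{i,j}2^jw_{ij}\frac{\partial P}{\partial w_{ij}}
=\langle\nabla q(z),z\rangle+\sum_i\Big(K\sum_{j=1}^N2^{j+1}e_{ij}^2+2^{N+2}w_{iN}^4\Big).
\]
The left side is at most $d2^{N+1}T\eta\leq T/4$, and $|\langle\nabla q(z),z\rangle|\leq T^2/4$. So the last sum is at most $T^2/2$, and
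\begin{equation}\label{defect}
|e_{ij}|\leq\eta T/2,\qquad |w_{iN}|\leq\sqrt T/2 .
\end{equation}
Suppose $T\geq2$. Then $|w_{ij}|\geq T$ with $j<N$ implies $w_{i,j+1}\geq T^2-T\geq T$. Some $|w_{iN}|$ is therefore at least $T$, contradicting \eqref{defect}. Hence $T<2$, $|e_{ij}|\leq\eta$ and $|w_{iN}|<1$. Likewise, $|w_{ij}|\geq1+\eta$ implies $w_{i,j+1}\geq(1+\eta)^2-\eta\geq1+\eta$. It follows that $\|z\|_\infty<1+\eta$.

\emph{Variation of one chain.} Fix $i$ and write $w_j=w_{ij}$. Consider the curve
\[
w_0(t)=z_i+t,\qquad w_j(t)=w_{j-1}(t)^2+e_{ij}\quad(1\leq j\leq N),
\]
with the numbers $e_{ij}$ and the other chains held fixed. Since $|w_j|<2$, induction gives $|w_j'(0)|\leq4^j$ and $|w_j''(0)|\leq16^j$. The only terms of $P$ that vary along the curve are $q$ and $\omega(t):=w_N(t)^4$. By the chain rule,
\begin{equation}\label{first}
|\partial_iq(z)+\omega'(0)|\leq\eta\|w'(0)\|\leq2\cdot16^{-N}.
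\end{equation}
In the second-order case we also have
\begin{equation}\label{second}
\partial^2_{ii}q+\omega''(0)\geq-\eta\big(\|w'(0)\|^2+\|w''(0)\|\big)\geq-6\cdot4^{-N}.
\end{equation}

Call $i$ \emph{slack} if $|w_N|\leq2\cdot16^{-N}$, and \emph{tight} otherwise. For slack $i$ we have $|\omega'(0)|\leq16^{-N}$ and $|\omega''(0)|\leq50\cdot16^{-N}$. Since $N\geq4$ and $2^{-N}\leq\theta$, \eqref{first} gives $|\partial_iq(z)|\leq\theta$. In the second-order case \eqref{second} gives $\partial^2_{ii}q\geq-\theta$.

Now let $i$ be tight. If $|z_i|\leq1-\theta$, induction gives $|w_j|\leq(1-\theta)^{2^j}+4^j\eta$. Then $|w_N|\leq\exp(-3N)+16^{-N}\leq2\cdot16^{-N}$, a contradiction. So $|z_i|>1-\theta$. If $w_j\leq0$ for some $j\geq1$, then $|w_j|\leq\eta$. All later entries are then at most $2\eta$ in absolute value, which is again a contradiction. Therefore
\[
\omega'(0)=2^{N+2}w_N^3\prod_{j=0}^{N-1}w_j
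\]
has the sign of $z_i$, and \eqref{first} gives $\sgn(z_i)\,\partial_iq(z)\leq\theta$.

\emph{Rounding.} Put $\bar z_i=\sgn z_i$ for tight $i$. For slack $i$, let $\bar z_i$ be the projection of $z_i$ onto $[-1,1]$. Then $\|\bar z-z\|_\infty\leq\theta$, so each $\partial_iq$ changes by at most $\theta$, and $\bar z$ is a $2\theta$-KKT point. Under the additional hypotheses no index is slack.
\end{proof}

\begin{lemma}[From $\Phi$ to $P$]\label{step2}
Let $y$ be a $\mu/(4K)$-critical point of $\Phi$, and let $(w,u)$ be the corresponding point in \eqref{G}. Then $w$ is a $C\mu$-critical point of $P$, with the same order.
\end{lemma}
\begin{proof}
The change of variables is diagonal with factors at most $K^{1/4}$. Hence $(w,u)$ is $\mu$-critical for $G$, with the same order. Writing $\ell_l$ for $\ell_l(w)$, we have
\[
\langle\nabla G,(w,u)\rangle=4\sum_{i,j}a_{ij}w_{ij}^4+\langle\nabla r(w),w\rangle+\sum_lE_l,\qquad
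E_l:=Ku_l^3+4\mu u_l^4+\frac{(u_l-\ell_l)^2}{\mu^2}.
\]
If $|u_l|\leq2|\ell_l|$, then $E_l\geq-8K|\ell_l|^3\geq u_l^2-4\ell_l^2-8K|\ell_l|^3$. Otherwise $(u_l-\ell_l)^2\geq u_l^2/4$, and $\mu\leq K^{-2}$ gives
\[
E_l\geq u_l^2\Big(Ku_l+4\mu u_l^2+\frac1{4\mu^2}\Big)\geq u_l^2\Big(\frac1{4\mu^2}-\frac{K^2}{16\mu}\Big)\geq u_l^2 .
\]
As $\|\nabla G\|\leq1$, we obtain
\[
\|w\|+\|u\|\geq4\sum_{i,j}w_{ij}^4+\|u\|^2-C(1+\|w\|^3).
\]
Thus $\|w\|+\|u\|\leq C$. The formula $\partial G/\partial u_l=Ku_l^2+4\mu u_l^3+\mu^{-2}(u_l-\ell_l)$ now shows that $|u_l-\ell_l|\leq C\mu^2$.

Let $\Pi$ be the linear map $v\mapsto(v,(\ell_l(v))_l)$. The forms $u_l-\ell_l(w)$ vanish on its range, so
\begin{align*}
\Pi^T\nabla G(w,u)-\nabla P(w)&=\sum_l\big(K(u_l^2-\ell_l^2)+4\mu u_l^3\big)\nabla\ell_l,\\
\Pi^T\nabla^2G(w,u)\,\Pi-\nabla^2P(w)&=\sum_l\big(2K(u_l-\ell_l)+12\mu u_l^2\big)\nabla\ell_l\nabla\ell_l^T .
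\end{align*}
Both right sides have norm at most $C\mu$, and $\|\Pi\|\leq C$. The claim follows.
\end{proof}

\subsection{Critical points of the least squares instance}
\begin{lemma}[From $F$ to $\Phi$]\label{step3}
For $h\leq1/C$, data satisfying \eqref{Ab} can be computed in polynomial time, and
\begin{equation}\label{near}
\|A-\sigma_*I\|\leq Ch^2,\qquad \Big\|b-\Big(\sigma_*t_*+\frac{\phi'(t_*)}{\lambda\sigma_*}\Big)\one\Big\|\leq Ch^2 .
\end{equation}
If $x=t_*\one+hy$ is an $h^4$-critical point of $F$, then $\|y\|\leq C$, and every point within distance $h$ of $y$ is $Ch$-critical for $\Phi$, with the same order.
\end{lemma}
\begin{proof}
We obtain $A$ by rounding. It satisfies the first bound in \eqref{near}, so $\|A^{-1}\|\leq2/\sigma_*$. We obtain $b$ by rounding $t_*A\one+(\lambda A)^{-1}(\phi'(t_*)\one+\kappa h^3p)$, which gives the second bound. Since $\lambda\sigma_*^2=\rho$, \eqref{Ab} implies
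\[
\lambda A^2=\rho I+\kappa h^2M',\qquad \lambda A(b-t_*A\one)=\phi'(t_*)\one+\kappa h^3p',
\]
with $\|M'-M\|+\|p'-p\|\leq Ch$. Consequently
\begin{equation}\label{exact}
\nabla F(x)=\psi(hy)+\kappa h^3(M'y-p'),\qquad \nabla^2F(x)=\diag\psi'(hy)+\kappa h^2M' .
\end{equation}

Let $Y=\|y\|_\infty$. Apply \eqref{exact} and the last bound in \eqref{psi} to a coordinate with $|y_i|=Y$. This gives
\[
\min\{Y^3,Y/h^2\}\leq C_1(Y+1),
\]
where $C_1$ is a number of the same kind as $C$. We may assume $h^{-2}\geq4C_1$. If $Y\geq1$, the minimum must then be $Y^3$, and $Y^2\leq2C_1$. Hence $\|y\|\leq C$.

The first two bounds in \eqref{psi} now yield
\[
\Big\|\frac{\nabla F(x)}{\kappa h^3}-\nabla\Phi(y)\Big\|\leq Ch,\qquad
\Big\|\frac{\nabla^2F(x)}{\kappa h^2}-\nabla^2\Phi(y)\Big\|\leq Ch .
\]
So $y$ is $Ch$-critical with the same order. Finally, $\nabla\Phi$ and $\nabla^2\Phi$ are $C$-Lipschitz on the unit ball around $y$.
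\end{proof}

\begin{lemma}[Membership]\label{member}
Under (A) and (B), finding a second-order $\delta$-critical point of $F$ is in PLS, and finding a $\delta$-critical point is in CLS.
\end{lemma}
\begin{proof}
If $\|\nabla F(x)\|>\delta$, the step $-\nabla F(x)/L$ lowers $F$ by at least $\delta^2/(2L)$. If $\nabla^2F(x)$ has an eigenvalue below $-\delta$, an approximate unit eigenvector $v$ satisfies $v^T\nabla^2F(x)v\leq-\delta/2$. One of the steps $\pm\delta v/L$ then lowers $F$ by at least $\delta^3/(12L^2)$.

Since $|x_i|^\nu\leq F(x)$, the set $\{F\leq F(0)+1\}$ lies in a box whose side has polynomial bit length. Take an exponentially fine grid in this box, with sufficiently accurate rounded values of $F$ as costs. The neighbors of a grid point are the origin and those rounded results of the three steps that lie in the box. Every local optimum is second-order $\delta$-critical. Both problems are therefore in PLS.

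Next, $\langle\nabla F(x),x\rangle\geq-\lambda\|b\|^2/4+\sum_ix_i\phi'(x_i)$, where $t\phi'(t)$ is nonnegative and grows like $\nu|t|^\nu$. So there is an integer $R\geq2$ of polynomial bit length with $\langle\nabla F(x),x\rangle\geq1$ whenever $\|x\|_\infty\geq R-1$. For $x\in[-R,R]^n$, let $T(x)$ be the projection of $x-\nabla F(x)$ onto this box. Put $\delta'=\min\{\delta,1\}/(2nR)$. Finding $x$ with $\|T(x)-x\|_\infty\leq\delta'$ is in PPAD. To see this, replace $\phi'$ by the piecewise linear interpolant of its rounded values on a fine grid, and apply Lemma \ref{known}(iv) with tolerance $\delta'/2$.

For each $i$, either $|\partial_iF(x)|\leq\delta'$, or $|x_i|\geq R-\delta'$ and $x_i\partial_iF(x)\leq0$. Thus $\langle\nabla F(x),x\rangle\leq nR\delta'<1$, which excludes the second alternative. Hence $x$ is $\delta$-critical, and Lemma \ref{known}(i) finishes the proof.
\end{proof}

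\subsection{Hardness of finding a critical point}
\begin{theorem}[Main Result]\label{main}
Assume (A), (B) and $\epsilon_2<\epsilon<\epsilon_1$.
\begin{enumerate}
\item[(i)] Finding a $\delta$-critical point of $F$ is CLS-complete.
\item[(ii)] Finding a second-order $\delta$-critical point of $F$ is PLS-complete.
\end{enumerate}
Both problems remain hard when $A$ is square and symmetric, $\|A-\sigma_*I\|\leq2^{-n}$, and $\|b\|_\infty$ is bounded by a constant depending only on $\nu,\lambda,\epsilon$.
\end{theorem}
\begin{proof}
Membership is Lemma \ref{member}. Given $q$ and $\theta$, construct $P$. Choose $\mu$ so that $C\mu\leq\eta$ in Lemma \ref{step2}, and construct $\Phi$. Then choose $h$ so that $Ch\leq\mu/(4K)$ in Lemma \ref{step3}. Because $\sigma_1<\sigma_*<\sigma_2$, we can also require that the bounds in \eqref{near} be at most
\[
\min\{2^{-n},\ (\sigma_*-\sigma_1)/2,\ (\sigma_2-\sigma_*)/2\}.
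\]
The resulting instance satisfies (B) and the additional restrictions. There are three steps, and each has output of length polynomial in that of its input. The construction therefore takes polynomial time.

Given a $\delta$-critical point $x$ of $F$, compute a rational point within distance $h$ of $(x-t_*\one)/h$. Lemmas \ref{step3} and \ref{step2} turn it into a rational $\eta$-critical point of $P$, with the same order.

\textit{(i)} Lemma \ref{step1} produces a $2\theta$-KKT point of $q$. By Lemma \ref{known}(ii) and the remark after that lemma, this task is CLS-hard.

\textit{(ii)} Let $q_0$ be as in Lemma \ref{known}(iii). Take $q=(q_0-\|z\|^2/4)/S$, where the positive integer $S$ is large enough for our normalization, and take $\theta=1/(8S)$. Then $\partial_{ii}^2q=-1/(2S)<-\theta$. Lemma \ref{step1} produces $\bar z\in\{-1,1\}^d$ with
\[
\bar z_i\partial_iq_0(\bar z)\leq\tfrac12+2\theta S=\tfrac34\quad\text{for all }i .
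\]
The left side is an integer, so $\bar z$ is a locally maximal cut.
\end{proof}

\section{Extension}
We now turn to smoothing parameters outside the window. Below it, the idea is to alter the penalty on one interval so that descent expels every coordinate from that interval. Outside the interval the derivative is unchanged, so the critical point we reach belongs to the original problem. Put $\alpha=\lambda\sigma_1^2$ and $\beta=\lambda\sigma_2^2$.

\begin{definition}
An interval $[r_1,r_2]$ with rational endpoints $0<r_1<r_2$ is \emph{admissible} if
\[
\chi:=\frac{\phi'(r_1)-\phi'(r_2)}{r_2-r_1}>\beta
\]
and one of the following holds on $\mathcal D:=\{t\in\RR:|t|\notin(r_1,r_2)\}$:
\[
\text{(I)}\quad\inf_{\mathcal D}\phi''>-\alpha,\qquad\qquad\text{(II)}\quad\phi''''<0\text{ on }\mathcal D .
\]
\end{definition}

Escape steps based on second and higher derivatives, which the next proof uses, are familiar from \cite{NP,AG}.

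\begin{lemma}\label{algorithm}
If an admissible interval exists, a second-order $\delta$-critical point of $F$ can be computed in time polynomial in the input length and $\|b\|$.
\end{lemma}
\begin{proof}
Let $\tilde\phi$ be the even $C^1$ function with $\tilde\phi(0)=\phi(0)$, $\tilde\phi'=\phi'$ on $\mathcal D$, and $\tilde\phi''=-\chi$ on $(r_1,r_2)$. Then $\tilde\phi-\phi$ is bounded, and it is constant on each component of $\mathcal D$. Define $\tilde F$ by using $\tilde\phi$ in place of $\phi$. Its gradient is $L$-Lipschitz because $\chi\leq\rho$. Since $|\tilde F-F|=O(n)$, we have $\tilde F(0)-\inf\tilde F=O(n+\|b\|^2)$. For the same reason $\|x\|_\infty\leq R$ on $\{\tilde F\leq\tilde F(0)\}$, with $R$ polynomial in $n$ and $\|b\|$.

Put $\Delta=r_2-r_1$ and fix a rational $\tau$ with $0<\tau\leq\min\{r_1/2,(\chi-\beta)\Delta/(64L)\}$. In case (I), put $\zeta=\alpha+\inf_{\mathcal D}\phi''$. In case (II), \eqref{fourth} gives $\phi''''\leq-\Gamma<0$ on $\mathcal D\cap[-R-\tau,R+\tau]$, with $1/\Gamma$ polynomial in $R$, and we put $\zeta=\Gamma\tau^2/(48n)$. Let $g=\min\{L\tau,\zeta^2/(16L)\}$. Starting from $x=0$, repeat the following moves.

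\emph{(a)} If $\|\nabla\tilde F(x)\|\geq g/2$, take the step $-\nabla\tilde F(x)/L$. It lowers $\tilde F$ by at least $g^2/(8L)$. In the remaining moves we may assume $\|\nabla\tilde F(x)\|\leq g$.

\emph{(b)} If some $|x_i|$ lies in $[r_1-\tau,r_2+\tau]$, move it by $\Delta/2$ towards the farther endpoint. The second derivative of $\tilde F$ along this segment is at most $L$ on an initial piece of length at most $\tau\leq\Delta/4$, and at most $\beta-\chi$ on the rest. So $\tilde F$ changes by at most
\[
(g+L\tau)\frac\Delta2-\frac{\chi-\beta}2\Big(\frac\Delta4\Big)^2\leq-\frac{(\chi-\beta)\Delta^2}{64}.
\]

\emph{(c)} Otherwise $\tilde F-F$ is constant on the ball of radius $\tau$ around $x$. Stop if $\nabla^2F(x)\succeq\zeta I$, which is automatic in case (I). In case (II), we can either certify this inequality or find a unit vector $v$ with $v^T\nabla^2F(x)v\leq2\zeta$. For such $v$, Taylor's theorem and $\sum_iv_i^4\geq1/n$ give
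\[
\tilde F(x+\tau v)+\tilde F(x-\tau v)-2\tilde F(x)\leq2\zeta\tau^2-\frac{\Gamma\tau^4}{12n}=-2\zeta\tau^2 .
\]
Move to the better of the two points.

Each move lowers $\tilde F$ by an inverse polynomial amount. After polynomially many moves we thus have $\|\nabla F(x)\|\leq g$ and $\nabla^2F(x)\succeq\zeta I$. The function $F$ is then $\zeta/2$-strongly convex on the ball of radius $\zeta/(2L)$ around $x$. Its minimizer $x^*$ on this ball satisfies $\|x^*-x\|\leq2g/\zeta\leq\zeta/(8L)$, so $\nabla F(x^*)=0$.

From $x$, PL-IRLS with $c_k=L$ stays in the ball and contracts the distance to $x^*$ by the factor $1-\zeta/(2L)$ at each step. It reaches a second-order $\delta$-critical point in $O((L/\zeta)\log(2+1/\delta))$ steps. The tests in (a) and (c) have a factor two of slack, and all decreases and contraction margins are inverse polynomial. Rounding to polynomially many bits is therefore sufficient.
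\end{proof}

\begin{theorem}\label{easy}
Assume (A) and (B). A second-order $\delta$-critical point of $F$ can be computed in time polynomial in the input length and $\|b\|$ in each of the following cases.
\begin{enumerate}
\item[(i)] $\epsilon\geq\epsilon_1$.
\item[(ii)] $\epsilon\leq\vartheta_\nu\epsilon_2$, where $\vartheta_\nu>0$ depends only on $\nu$. One may take $\vartheta_{1/2}=1/4$.
\item[(iii)] $\epsilon\leq\vartheta\epsilon_2$ for some $\vartheta<1$, and $\sigma_1/\sigma_2\geq1-\gamma$, where $\gamma>0$ depends only on $\nu$ and $\vartheta$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{(i)} Here $\alpha\geq\rho$, so $F$ is convex by Lemma \ref{penalty}. Its minimizers satisfy $\|x\|_\infty\leq F(0)^{1/\nu}$. The ellipsoid method \cite{GLS} finds $x$ with $F(x)-\min F\leq\delta^2/(2L)$ in polynomial time. Such a point is second-order $\delta$-critical.

\textit{(ii)} Let $\phi_1(t)=(t^2+1)^{\nu/2}$. By \eqref{fourth}, there are rational numbers $0<s_1<s_2$ with $\phi_1''''<0$ on $[0,s_1]\cup[s_2,\infty)$. Since $\phi_1'$ tends to zero at infinity, we can enlarge $s_2$ until
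\[
\chi_1:=\frac{\phi_1'(s_1)-\phi_1'(s_2)}{s_2-s_1}>0 .
\]
The interval $[\epsilon s_1,\epsilon s_2]$ satisfies (II) and has $\chi=\chi_1\epsilon^{\nu-2}$. As $\beta=c_\nu\epsilon_2^{\nu-2}$, it is admissible whenever $(\epsilon/\epsilon_2)^{2-\nu}<\chi_1/c_\nu$. For $\nu=1/2$, take $s_1=0.45$ and $s_2=14$. Then $\chi_1>0.0046$ and $c_{1/2}=7^{-7/4}<0.034$, so $\chi_1/c_{1/2}>1/8=(1/4)^{3/2}$.

\textit{(iii)} For $0<\alpha<\rho$, the set $\{t>0:\phi''(t)\leq-\alpha\}$ is a nondegenerate compact interval. Let $\chi(\alpha)$ be the mean of $-\phi''$ over it. If $\chi(\alpha)>\beta$, a slightly larger interval is admissible with property (I). By scaling and Lemma \ref{penalty}, the ratio $\chi(\alpha)/\alpha$ depends only on $\nu$ and $\alpha/\rho$, is continuous in $\alpha/\rho$, and exceeds one.

By (ii) we may assume $\vartheta_\nu\leq\epsilon/\epsilon_2\leq\vartheta$. If $\sigma_1/\sigma_2\geq1/2$, then $\alpha/\rho=(\sigma_1/\sigma_2)^2(\epsilon/\epsilon_2)^{2-\nu}$ lies in a compact subset of $(0,1)$ determined by $\nu$ and $\vartheta$. The minimum of $\chi(\alpha)/\alpha$ on that set exceeds one. It therefore exceeds $\beta/\alpha=(\sigma_2/\sigma_1)^2$ when $\gamma$ is small enough.
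\end{proof}

The hard instances of Theorem \ref{main} have $\|b\|=O(\sqrt n)$. The dependence on $\|b\|$ in Theorem \ref{easy} is thus harmless when the two theorems are compared.

The hardness proof also extends to other penalties. It uses only \eqref{psi} and the efficient approximation of $t_*,\rho,\kappa,\phi'(t_*)$. The proof of \eqref{psi} applies to every $C^5$ function $\phi$ with bounded $\phi'$ and $\phi^{(5)}$ for which $\phi''$ attains a negative global minimum $-\rho$ at a point $t_*$ with $\phi''''(t_*)>0$. Two examples are
\[
\log(t^2+\epsilon^2)\quad\Big(t_*=\sqrt3\,\epsilon,\ \rho=\frac1{4\epsilon^2}\Big),\qquad
\frac{t^2}{t^2+\epsilon^2}\quad\Big(t_*=\epsilon,\ \rho=\frac1{2\epsilon^2}\Big).
\]
For each, the first- and second-order problems are CLS-hard and PLS-hard, respectively, when $\lambda\sigma_1^2<\rho<\lambda\sigma_2^2$. The objective is convex when $\rho\leq\lambda\sigma_1^2$.

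\section{Application}
Both applications concern the case $\sigma_1=0$, in which the window is the half-line $\epsilon>\epsilon_2$.

\subsection{Distance to a critical point}
The convergence theorem of \cite{ZSC} is a statement about iterates, and not only about gradients. If $b$ may be exponentially large, even a coarse approximation of a limit is hard to compute.

\begin{corollary}\label{distance}
Assume (A) and (B), with $\sigma_1=0$ and $\epsilon>\epsilon_2$. Finding a point within distance one of an exact critical point of $F$ is CLS-hard. Finding a point within distance one of a local minimizer is PLS-hard.
\end{corollary}
\begin{proof}
Take an instance $(A,b,\delta)$ from the proof of Theorem \ref{main}, and an integer $D\geq4L/\delta$ with $\|A\|+2/D\leq\sigma_2$. For a large integer $Z$, put
\[
\hat F(x,x')=F(x)+\frac\lambda2\big\|D^{-2}(x'-Z\one-Dx)\big\|^2+\sum_{i=1}^n\phi(x_i').
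\]
This is an instance of $(S_\epsilon)$ in $2n$ variables whose matrix has norm at most $\sigma_2$. Its critical points satisfy
\[
\nabla F(x)=-D\phi'(x'),\qquad x'-Z\one-Dx=-D^4\phi'(x')/\lambda .
\]
Since $\phi'$ is bounded and $\|A^{-1}\|\leq2/\sigma_*$, both $x$ and $x'-Z\one$ have bounds of polynomial bit length that do not depend on $Z$. Also $0<\phi'(t)\leq\nu t^{\nu-1}$ for $t>0$. Some $Z$ of polynomial bit length therefore ensures that, at every critical point,
\[
\|\nabla F(x)\|\leq\delta/2,\qquad\|x'-Z\one-Dx\|\leq1,\qquad\phi''(x_i')<0\quad\text{for all }i .
\]
At a local minimizer, the second derivative in the direction $(v,Dv)$ gives
\[
v^T\nabla^2F(x)v\geq-D^2\sum_i\phi''(x_i')v_i^2\geq0 .
\]
If $\|\hat x'-x'\|\leq1$, then $(\hat x'-Z\one)/D$ is within $2/D\leq\delta/(2L)$ of $x$. It is thus $\delta$-critical for $F$, and second-order $\delta$-critical when $(x,x')$ is a local minimizer. Theorem \ref{main} completes the proof.
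\end{proof}

\subsection{Underdetermined sparse recovery}
Theorem \ref{main} persists for $m<n$. Replace $A$ by the block diagonal matrix $\diag(A,A')$, where $A'$ is any rational matrix of polynomial size with $\|A'\|\leq\sigma_2$ and more columns than rows, and extend $b$ by zeros. The objective splits into two independent parts. The first block of any $\delta$-critical point then solves the original instance, with the same order.

For example, let $\nu=1/2$, and consider underdetermined systems with $\|A\|\leq1$ and $\|b\|$ polynomially bounded in $n$. Then
\[
\epsilon_2=7^{-7/6}\lambda^{-2/3}\approx0.103\,\lambda^{-2/3}.
\]
Finding a $\delta$-critical point takes polynomial time for $\epsilon\leq\epsilon_2/4$, and it is CLS-complete for every $\epsilon>\epsilon_2$. On this class, the hard problems are the ones with more smoothing.

\end{document}
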